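# A CRITICAL SLOPE FOR THE CONSISTENCY OF CROSS-VALIDATION IN VARIABLE BANDWIDTH KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

In equispaced nonparametric regression, let the bandwidth of the kernel estimate depend on location. Choose it by ordinary leave-one-out cross-validation among all functions of slope at most $\kappa$ with values between two design spacings and the length of the design interval. For a regular compactly supported kernel and i.i.d. errors of finite positive variance, we prove that there is a finite critical slope $\kappa_c$. If $\kappa\le\kappa_c$, the estimate is strongly consistent in average squared error for every continuous regression function. If $\kappa>\kappa_c$, it is consistent for none. Moreover, $\kappa_c>0$ if and only if the errors are sub-Gaussian.

For independent sub-Gaussian errors with comparable variances and sufficiently small $\kappa$, the same rule attains the minimax rate on bounded variation classes and a range of Besov classes. If, in addition, bandwidths are at least $1/\kappa$ spacings, its loss is with high probability at most $1+O(\sqrt\kappa)$ times that of the best candidate, plus $O(1/(\kappa n))$, for every regression function.

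*AMS 2020 subject classification.* Primary 62G08; secondary 60K35.

*Key words and phrases.* Cross-validation, consistency, variable bandwidth, phase transition, oracle inequality.

## 1. Introduction.

The appeal of cross-validation (Stone, 1974) is that it requires no information about the curve or the noise. Wong (1983) proved that it consistently selects a constant bandwidth for the estimate of Nadaraya (1964) and Watson (1964), assuming equal spacing and four error moments. He did not force the bandwidth into a range where consistency is automatic. The decisive step of his proof is that the criterion rejects undersmoothing by itself. Härdle and Marron (1985) and Li (1987) went on to prove asymptotic optimality under restrictions on the candidates.

One bandwidth cannot follow a curve whose smoothness changes from place to place. How much more freedom can be handed to cross-validation before it stops rejecting undersmoothing? We give an exact answer when freedom is measured by the slope of the bandwidth function.

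Variable bandwidths were studied by Müller and Stadtmüller (1987). The closest cross-validatory work is that of Vieu (1991), who localizes the criterion, and of Fan, Hall, Martin and Patil (1996), who select smoothly varying bandwidths for smooth curves. For inhomogeneous curves the theory rests on other selectors. Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997) compare estimates pointwise and attain minimax rates up to logarithms. Lepski (2015) selects a whole bandwidth function and obtains rates without logarithmic loss. His oracle inequality, in Gaussian white noise of known level, has a factor 5 in front of an upper bound for the risk. Exact rates are also attained by wavelets (Donoho and Johnstone, 1998), and leading constant one by aggregation (Dalalyan and Salmon, 2012).

The rates in our corollary are therefore not new. The contributions are the necessary and sufficient condition for consistency, and a nearly exact oracle inequality for the unpenalized criterion over a full Lipschitz class.

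The observations are

$$Y_i=\theta_i+\varepsilon_i,\qquad \theta_i=\theta(i/n),\qquad i=1,\dots,n. \tag{1}$$

Bandwidths are measured in design spacings. For $2\le b\le n$ put $G_i(b)=\sum_{j\ne i}K((j-i)/b)$. Let $w_{ij}(b)=K((j-i)/b)/G_i(b)$ for $j\ne i$, and $w_{ii}(b)=0$. The leave-one-out estimate and the Nadaraya–Watson estimate are

$$\tilde\theta_i(b)=\sum_jw_{ij}(b)Y_j,\qquad \hat\theta_i(b)=(1-\pi_i)\tilde\theta_i(b)+\pi_iY_i,\qquad \pi_i=\frac{K(0)}{K(0)+G_i(b)}. \tag{2}$$

The candidates and the criterion are

$$H_n(\kappa)=\{h\in[2,n]^n:\ |h_{i+1}-h_i|\le\kappa\text{ for all }i\},\qquad \mathrm{CV}(h)=n^{-1}\sum_i[Y_i-\tilde\theta_i(h_i)]^2. \tag{3}$$

Constant bandwidths correspond to $\kappa=0$. The loss is $\mathrm{ERR}(h)=n^{-1}\sum_i[\hat\theta_i(h_i)-\theta_i]^2$, and $\widetilde{\mathrm{ERR}}(h)$ is the same quantity for $\tilde\theta$.

A heuristic suggests why the slope is the right parameter. Letting the bandwidth dip from $b$ to 2 costs about $\kappa^{-1}\log b$ in total variance. One window offers about $b$ places for the dip, and with normal errors the luckiest place gains an amount of order $\log b$. The two effects are of the same order at every scale.

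## 2. Statement of results.

Condition (A1) is assumed throughout, and the others where indicated.

- **(A1)** $K$ is symmetric, Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere, and $K'$ has bounded variation.
- **(A2)** $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.
- **(A3)** The errors are independent with mean zero, $E\varepsilon_i^2\ge\sigma^2>0$, and $E\exp\{\varepsilon_i^2/(\nu\sigma)^2\}\le2$ for some constant $\nu$.
- **(A4)** $\theta$ is continuous on $[0,1]$.

The triangular, Epanechnikov and biweight kernels satisfy (A1). Norms of vectors are Euclidean, $c$ and $C$ are positive constants that may change from line to line, and $V(h)=\sum_i1/h_i$.

Write $\tilde\theta_i(b)-\theta_i=B_i(b)+X_i(b)$, where $X_i(b)=\sum_jw_{ij}(b)\varepsilon_j$. Let $B_h$ and $X_h$ be the vectors obtained by taking $b=h_i$. Then

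$$n\mathrm{CV}(h)-\|\varepsilon\|^2=\|B_h\|^2+\mathcal E(h)+2\langle B_h,X_h-\varepsilon\rangle,\qquad \mathcal E(h)=\|X_h\|^2-2\langle\varepsilon,X_h\rangle. \tag{4}$$

Consistency is decided by the pure noise term $\mathcal E$. To study it under (A2), extend the errors to an i.i.d. sequence on $\mathbb Z$. Let $v_{j-i}(b)$ be the leave-one-out weights computed on all of $\mathbb Z$, and set

$$\xi_i(b)=\sum_jv_{j-i}(b)\varepsilon_j,\qquad e_i(b)=[\varepsilon_i-\xi_i(b)]^2-\varepsilon_i^2,\qquad e_i(\infty)=0.$$

A *$\kappa$-curve* is a sequence with values in $[2,\infty)$ and increments at most $\kappa$ in absolute value. A curve on $\{1,\dots,n\}$ is *pinned* if $h_1=h_n=2$. Define

$$Z_n(\kappa)=\min_{\text{pinned }\kappa\text{-curves}}\ \sum_{i=1}^ne_i(h_i),\qquad \kappa_c=\sup\{\kappa\ge0:\ EZ_n(\kappa)\ge0\text{ for all }n\}. \tag{5}$$

The set contains 0, and $\kappa_c$ depends only on $K$ and the error law.

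We record some elementary bounds. Since $cb\le G_i(b)\le Cb$,

$$|w_{ij}(b)|\le C/b,\qquad |\partial_bw_{ij}(b)|\le C/b^2 \tag{6}$$

(the second for almost every $b$). By (A1), the total variations in $j$ obey the same bounds. All this also holds for $v$. Put

$$M_i(\rho)=\sup_{b\ge\rho}\frac1b\max_{1\le k\le b}\Big(\Big|\sum_{j=1}^k\varepsilon_{i+j}\Big|+\Big|\sum_{j=1}^k\varepsilon_{i-j}\Big|\Big),\qquad S_i(\rho)=M_i(\rho)^2+|\varepsilon_i|M_i(\rho).$$

Summation by parts, and Doob's inequality on dyadic ranges of $b$, give for $b\ge\rho\ge2$

$$|X_i(b)|+|\xi_i(b)|\le CM_i(\rho),\qquad |e_i(b)|\le CS_i(\rho),\qquad EM_i(\rho)^2\le C/\rho. \tag{7}$$

The theorems rest on four lemmas, which are proved in Section 3.

**LEMMA 1.** *Under (A2), $\kappa_c<\infty$ and $EZ_n(\kappa_c)\ge0$ for all $n$. If $E\exp(u\varepsilon_1^2)=\infty$ for every $u>0$, then $\kappa_c=0$.*

**LEMMA 2.** *Under (A2) and (A4), for every finite $\kappa$, $\sup_{h\in H_n(\kappa)}|\langle B_h,X_h-\varepsilon\rangle|=o(n)$ a.s.*

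**LEMMA 3.** *Under (A2), let $h$ be a random $\kappa_c$-curve on $\mathbb Z$ such that $(\varepsilon,h)$ is jointly stationary. Then $Ee_0(h_0)>0$.*

**LEMMA 4.** *Under (A3) there are $\kappa_0\in(0,1/10]$ and $C$, depending only on $K$ and $\nu$, with the following property. Let $n\ge2$, $(\theta_i)\in\mathbb R^n$, $0<\kappa\le\kappa_0$, $x\ge0$, and $z=\sigma^2(1+x)/(\kappa n)$. With probability at least $1-e^{-x}$, every $h\in H_n(\kappa)$ satisfies*

$$\big|\mathrm{CV}(h)-n^{-1}\|\varepsilon\|^2-\widetilde{\mathrm{ERR}}(h)\big|\le C\sqrt\kappa\,\widetilde{\mathrm{ERR}}(h)+Cz, \tag{8}$$

$$\big|\mathrm{ERR}(h)-\widetilde{\mathrm{ERR}}(h)\big|\le C(\min_ih_i)^{-1/2}\big[\widetilde{\mathrm{ERR}}(h)+z\big]. \tag{9}$$

Lemma 3 replaces Wong's lemma on undersmoothing. The curve in it may depend on the errors in any stationary way, and the inequality is strict even at the critical slope.

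**THEOREM 1.** *Assume (A1), (A2) and (A4). Let $\kappa_n\ge0$ be deterministic, and let $h^*$ be any minimizer of $\mathrm{CV}$ over $H_n(\kappa_n)$.*

*(a) If $\limsup\kappa_n\le\kappa_c$, then $\mathrm{ERR}(h^*)\to0$ a.s.*

*(b) If $\kappa_n\ge\kappa>\kappa_c$ along a subsequence, then along it $\liminf\mathrm{ERR}(h^*)\ge\delta$ a.s., where $\delta>0$ depends only on $\kappa$, $K$ and the error law.*

*(c) The number $\kappa_c$ is finite. It is positive if and only if $E\exp(u\varepsilon_1^2)<\infty$ for some $u>0$.*

*Parts (a) and (b) also hold for $\widetilde{\mathrm{ERR}}$.*

For normal or bounded errors, then, a fixed positive slope is allowed. For Laplace errors, or Student errors with finite variance, consistency holds exactly when $\kappa_n\to0$.

**PROOF.** (a) Fix a realization on which Lemma 2 holds, the empirical law of the shifts of $\varepsilon$ converges to the i.i.d. law, and the countably many ergodic averages used below converge. Compare $h^*$ with the constant bandwidth $L$, whose bias tends to zero uniformly, and let $L\to\infty$. By (4), (7) and Lemma 2,

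$$\limsup n^{-1}\big[\|B_{h^*}\|^2+\mathcal E(h^*)\big]\le0. \tag{10}$$

Extend $h^*$ to $\mathbb Z$ by its end values. Let $P_n$ be the law of $(\varepsilon,h^*)$ shifted by a uniformly chosen $i\in\{1,\dots,n\}$. These laws are tight on $(\mathbb R\times[2,\infty])^{\mathbb Z}$. Any limit point $P$ is stationary. Under $P$ the errors are i.i.d., and $h$ is either a $\kappa_c$-curve or identically infinite.

Along the corresponding subsequence, $n^{-1}\mathcal E(h^*)\to E_Pe_0(h_0)$. Indeed, the $i$th term of $\mathcal E(h^*)$ differs from $e_i(h_i^*\wedge L)$ by at most $CS_i(L)$, except at $2L$ boundary sites, which contribute $o(n)$. The function $e_0(h_0\wedge L)$ is continuous and is bounded in absolute value by $C\sum_{|j|\le L}\varepsilon_j^2$, so it is uniformly integrable under $P_n$. Finally $ES_0(L)\to0$.

Thus $E_Pe_0(h_0)\le0$ by (10). The event that $h$ is finite is shift invariant. Conditioning on an invariant event of positive probability does not change the law of $\varepsilon$, because a stationary law absolutely continuous with respect to an ergodic law equals it. Lemma 3 therefore forces $h\equiv\infty$, $P$-a.s.

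Consequently, for every $L$, the proportion of sites with $h_i^*\le L$ tends to zero. Use (7) and the uniform integrability of the empirical laws of $M_i(2)^2$ and $\varepsilon_i^2$. They give $\|X_{h^*}\|^2=o(n)$ and $\sum\pi_i^2\varepsilon_i^2=o(n)$. Hence $\mathcal E(h^*)=o(n)$, and (10) gives $\|B_{h^*}\|^2=o(n)$. Both losses now tend to zero by (2).

(b) Choose $m$ with $EZ_m(\kappa)=-m\gamma<0$. Concatenate the minimizing pinned curves on successive intervals of length $m$, and use the value 2 on the remainder. This is a bounded $\kappa$-curve, so its bias tends to zero uniformly. The ergodic theorem gives $\mathrm{CV}(h^*)\le\sigma^2-\gamma+o(1)$ along the subsequence. By (2), $\|Y-\hat\theta\|\le\|Y-\tilde\theta\|$. The triangle inequality shows that both losses have lower limit at least $(\sigma-\sqrt{\sigma^2-\gamma})^2$.

(c) Finiteness and necessity are in Lemma 1. For sub-Gaussian errors take $\theta=0$ and a fixed $\kappa\in(0,\kappa_0]$ with $C\sqrt\kappa\le1/2$ in (8). Comparison with $h\equiv n$ gives $\widetilde{\mathrm{ERR}}(h^*)=O_P(1/n)$. By (b), $\kappa\le\kappa_c$. ∎

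For small slopes, cross-validation is nearly optimal as well as consistent.

**THEOREM 2.** *Assume (A1) and (A3). There are $\kappa_0\in(0,1/10]$ and $C$, depending only on $K$ and $\nu$, such that the following holds for all $n\ge2$, $(\theta_i)\in\mathbb R^n$, $0<\kappa\le\kappa_0$ and $x\ge0$. Let $h^*$ minimize $\mathrm{CV}$ over a nonempty closed set $H\subset H_n(\kappa)$, and put $z=\sigma^2(1+x)/(\kappa n)$. With probability at least $1-e^{-x}$,*

$$\widetilde{\mathrm{ERR}}(h^*)\le(1+C\sqrt\kappa)\min_H\widetilde{\mathrm{ERR}}+Cz,\qquad \mathrm{ERR}(h^*)\le C\min_H\widetilde{\mathrm{ERR}}+Cz.$$

*If every member of $H$ is bounded below by $1/\kappa$, then on the same event*

$$\mathrm{ERR}(h^*)\le(1+C\sqrt\kappa)\min_H\mathrm{ERR}+Cz.$$

**PROOF.** Decrease $\kappa_0$ so that $C\sqrt{\kappa_0}\le1/2$ in Lemma 4. Apply (8) to both sides of $\mathrm{CV}(h^*)\le\mathrm{CV}(h)$, and then apply (9). ∎

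To state two consequences, let $\operatorname{osc}(I)$ be the uniform distance on $I\subset[0,1]$ from $\theta$ to the affine functions. For $1\le p<\infty$ and $1/p\le s\le2$, let $\Theta(s,p,\Gamma)$ consist of the functions with $|\theta|\le\Gamma$ and

$$\sum_I\operatorname{osc}(I)^p\le\Gamma^p\lambda^{sp-1}$$

for every $\lambda$ and every family of disjoint intervals of length $\lambda$.

For suitable $\Gamma$, this class contains any bounded variation ball ($s=p=1$), and any bounded set of functions whose derivatives have uniformly bounded variation ($s=2$, $p=1$). It also contains any ball of the Besov space $B^s_{p,q}$ with $1/p<s<2$. To see this, apply Whitney's theorem (DeVore and Lorentz, 1993) on successive dyadic subintervals and sum the geometric series $\sum_j(\lambda2^{-j})^{s-1/p}$.

**COROLLARY.** *Assume (A1) and (A3).*

*(i) For fixed $\kappa\in(0,\kappa_0]$ and $H=H_n(\kappa)$,*

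$$\sup_{\Theta(s,p,\Gamma)}E\,\mathrm{ERR}(h^*)=O(n^{-2s/(2s+1)}).$$

*(ii) Let $\theta\in C^2[0,1]$, $E\varepsilon_i^2=\sigma^2$ and $\int K=1$. For $H=\{h\in H_n(1/\log n):\min_ih_i\ge\log n\}$,*

$$\limsup n^{4/5}E\,\mathrm{ERR}(h^*)\le\frac54\Big(\sigma^2\!\int K^2\Big)^{4/5}\Big(\int u^2K(u)\,du\Big)^{2/5}\int_0^1|\theta''|^{2/5}.$$

For normal errors, the rate in (i) is minimax on the balls just listed, and no linear estimate attains it when $p<2$ (Donoho and Johnstone, 1998). The bound in (ii) is the integral of the asymptotic mean squared error minimized separately at each point.

**PROOF.** After integrating Theorem 2 over $x$, it suffices to exhibit one good deterministic $h$.

(i) Put $b_*=n^{2s/(2s+1)}$. For each power of two $b\in[4,2b_*]$, consider the intervals $I=[lb,(l+3)b]\subset[0,n]$ with $l$ an integer. Call $I$ rough if $\operatorname{osc}(I/n)^2>1/b$. The number of rough intervals at scale $b$ is

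$$N_b\le C(b/n)^{sp-1}b^{p/2}=C(n/b_*)(b/b_*)^{sp-1+p/2}.$$

Let $h$ be the largest pinned $\kappa$-curve that is at most $b_*$ everywhere and at most $b/2$ on each rough interval of scale $b$. Then

$$V(h)\le n/b_*+C\log n+C\sum_bN_b\log(4b_*/b)\le Cn/b_*.$$

If $h_i\ge4$, choose $b$ with $b/2<h_i\le b$. The distance from $i$ to the boundary is at least $5h_i$. Hence its window is symmetric and lies in an interval of scale $b$, which cannot be rough. This gives $B_i(h_i)^2\le4/h_i$. If $h_i<4$, then $B_i(h_i)^2\le16\Gamma^2/h_i$. So $nE\,\widetilde{\mathrm{ERR}}(h)\le CV(h)$, as required.

(ii) For a positive Lipschitz function $\lambda$ on $[0,1]$, take

$$h_i=\min\{n^{4/5}\lambda(i/n),\ \log n+\min(i-1,n-i)/\log n\}.$$

This belongs to $H$ for large $n$. The bias is $O(n^{-2/5})$ everywhere, since windows that meet the boundary have width $O(\log n)$. The second term in the minimum is active at $O(n^{4/5}\log n)$ sites, which contribute $O(\log^2n)$ to $nE\,\mathrm{ERR}(h)$. Taylor expansion at the other sites gives

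$$n^{4/5}E\,\mathrm{ERR}(h)\to\int_0^1\Big[\frac14\Big(\int u^2K\Big)^2\theta''(t)^2\lambda(t)^4+\frac{\sigma^2\int K^2}{\lambda(t)}\Big]dt.$$

The infimum over $\lambda$ is the stated constant. ∎

We do not evaluate $\kappa_c$, and we do not know whether an oracle inequality holds for every $\kappa<\kappa_c$.

## 3. Proof of the lemmas.

For a deterministic curve $g$ and independent centered errors with variances at most $\sigma^2$, both $E\sum\xi_i(g_i)^2$ and $E[\sum\varepsilon_i\xi_i(g_i)]^2$ are at most $CV(g)$. Hence

$$E\Big|\sum_{i=1}^ne_i(g_i)\Big|\le C(1+V(g)). \tag{11}$$

The largest pinned $\kappa$-curve is the tent $\tau_i=2+\kappa\min(i-1,n-i)$. For fixed $\kappa>0$ it has $V(\tau)=O(\log n)$.

Fix $a\ne0$ in the support of the error law, and let $A=\{y:|y-a|\le|a|/10\}$. Since $\xi_i(2)=(\varepsilon_{i-1}+\varepsilon_{i+1})/2$,

$$\varepsilon_{i-1},\varepsilon_i,\varepsilon_{i+1}\in A\quad\Longrightarrow\quad e_i(2)\le-a^2/2. \tag{12}$$

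**PROOF OF LEMMA 1.** Curves with values in $\{2,L\}$ give

$$EZ_n(L-2)\le\sigma^2+(n-2)E\min\{e_0(2),e_0(L)\}.$$

As $L\to\infty$, the last expectation tends to $E\min\{e_0(2),0\}$ by (7), and this is negative by (12). Since $Z_n$ is nonincreasing in $\kappa$, we get $\kappa_c<\infty$. Replacing $h$ by $2+r(h-2)$ and letting $r\uparrow1$ shows that $Z_n$ is left continuous in $\kappa$. Dominated convergence then gives $EZ_n(\kappa_c)\ge0$.

Now suppose the errors are not sub-Gaussian, and fix $0<\kappa\le1/2$. There is a sequence of numbers $y$ with $|y|\to\infty$ along which $p=P(|\varepsilon_1-y|\le1)$ satisfies $\log(1/p)=o(y^2)$. Otherwise these probabilities would be bounded by $e^{-cy^2}$ for large $|y|$. Put $N=\lceil p^{-3}\rceil$ and $n=3N$, and cut $\{1,\dots,n\}$ into consecutive triples $I_r$. Let $A_r$ be the event that all three errors in $I_r$ are within 1 of $y$. The pinned curve

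$$g^r_i=\tau_i\wedge(2+\kappa\operatorname{dist}(i,I_r))$$

has $V(g^r)\le C\log n$. Only the sites within distance 3 of $I_r$, at most nine in number, put weight on $I_r$.

Suppose first that the errors equal $y$ on $I_r$ and zero elsewhere. The residual $\varepsilon_i-\xi_i$ then vanishes at the middle site, and has size at most $|y|/2$ at the other eight. So $\sum e_i(g_i^r)\le2y^2-3y^2=-y^2$.

In general, split the errors into their parts on and off $I_r$ and expand the quadratic form $\sum e_i(g_i^r)$. Given $A_r$, the first part contributes at most $-y^2+C|y|$. The cross term has $L^1$ norm at most $C|y|$. The second part has $L^1$ norm at most $C\log n$, by (11).

Use $g^r$ for the first $r$ such that $A_r$ occurs, and use $\tau$ if there is none. Since $P(\bigcup A_r)\ge1-e^{-1}$ and $\sum P(A_r)\le2$,

$$EZ_n(\kappa)\le-(1-e^{-1})y^2+C(|y|+\log n).$$

This is eventually negative, because $\log n=o(y^2)$. ∎

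**PROOF OF LEMMA 2.** Let $\omega$ be the modulus of continuity of $\theta$, so that $|B_i(b)|\le\omega(b/n)$. For every $L$,

$$|B_i(b)X_i(b)|\le C\omega(L/n)M_i(2)+C\omega(1)M_i(L).$$

The ergodic theorem and (7) give $\sup_h|\langle B_h,X_h\rangle|=o(n)$.

For the other term, fix a small $\eta$ with $\eta^{-2}$ an integer, and cut the sites into $\eta^{-2}$ nearly equal intervals. If $h_i\le\eta n$ somewhere on an interval, then $|B_i(h_i)|\le\omega((1+\kappa)\eta)$ throughout it. Otherwise the weight vectors of any two of its sites differ in $\ell^1$ by at most $C(1+\kappa)\eta+o(1)$.

Thus, uniformly in $h$, the oscillation of $B_h$ on each interval is at most $\delta(\eta)+o(1)$, where $\delta(\eta)\to0$ as $\eta\to0$. The sum of the errors over each interval is $o(n)$ a.s. Therefore $\limsup n^{-1}\sup_h|\langle B_h,\varepsilon\rangle|\le\delta(\eta)E|\varepsilon_1|$. Let $\eta\to0$. ∎

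**PROOF OF LEMMA 3.** Write $\kappa=\kappa_c$. If $\kappa=0$, then $h_0$ is shift invariant and hence independent of $\varepsilon$. In that case $Ee_0(h_0)=\sigma^2E\sum_jv_j(h_0)^2>0$.

Let $\kappa>0$, and suppose that $\mu=Ee_0(h_0)\le0$. We shall plant about $\sqrt n$ runs of nearly equal errors. This changes the law of the errors only moderately, yet it lets $h$ gain an amount of order $\sqrt n$, which will contradict Lemma 1. The strategy is inspired by the arguments of Imry and Ma (1975) and Aizenman and Wehr (1990) against phase coexistence in disordered systems.

*Step 1: good blocks.* By the ergodic theorem, $(h_i-h_0)/i$ converges a.s. as $i\to\pm\infty$. The limit is zero because the $h_i$ are identically distributed.

Put $\kappa'=\kappa\wedge1$ and fix $0<\eta\le\kappa'/2$. Cut $\mathbb Z$ into blocks of $k$ sites, one of them being $\{1,\dots,k\}$. Call a block $I$ *good* if

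$$h_i\le\eta\,(k+\operatorname{dist}(i,I))\quad\text{for all }i,$$

and *bad* otherwise. Since $h_i=o(|i|)$, the probability of being good tends to one as $k\to\infty$.

Let $I^\circ$ be $I$ without its two end sites. Let $\partial I$ consist of the sites outside $I^\circ$ within distance $2\eta k/\kappa'$ of $I$. For a good block,

$$h_i<\kappa'\operatorname{dist}(i,I)\qquad\text{if }i\notin I^\circ\cup\partial I. \tag{13}$$

Define the stationary sequences

$$U_i=1+|\varepsilon_i|+\sup_b\sum_jv_{j-i}(b)|\varepsilon_j|,\qquad T_j=U_j^2+(1+|\varepsilon_j|)\sum_iv_{j-i}(h_i)U_i.$$

Applying (7) to the variables $|\varepsilon_j|-E|\varepsilon_j|$ gives $EU_0^2<\infty$. By stationarity,

$$ET_0=EU_0^2+E\Big[U_0\sum_jv_j(h_0)(1+|\varepsilon_j|)\Big]\le2EU_0^2.$$

*Step 2: planting.* Mark each block with probability $t$, independently of everything else. On marked blocks, replace the errors by fresh independent draws from the error law conditioned on $A$. Primes will denote quantities computed from the new errors $\varepsilon'$. Let $\mathcal G$ be the union of the good marked blocks, and put

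$$h_i'=h_i\wedge(2+\kappa\operatorname{dist}(i,\mathcal G)).$$

This is a $\kappa$-curve. We claim that

$$e_i'(h_i')-e_i(h_i)\le\sum_{I\text{ marked}}D_i(I), \tag{14}$$

where

$$D_i(I)=\begin{cases}[-a^2/2-e_i(h_i)]\,1\{i\in I^\circ\}+CU_i^2\,1\{i\in\partial I\},&I\text{ good},\\[3pt] CU_i^2\,1\{i\in I\}+CU_i\sum_{j\in I}v_{j-i}(h_i)(1+|\varepsilon_j|),&I\text{ bad}.\end{cases}$$

If $i\in I^\circ$ for a good marked block, then $h_i'=2$ and (12) applies, while all other terms in (14) are nonnegative. If instead $i\in\partial I$ for such a block, use $|\varepsilon_i'|+\sup_b|\xi_i'(b)|\le CU_i$. In the remaining case, (13) shows that $h_i'=h_i$ and that the window of $i$ misses $\mathcal G$. Then (14) follows from

$$e_i'-e_i=(\xi_i'-\xi_i)(\xi_i'+\xi_i-2\varepsilon_i)-2(\varepsilon_i'-\varepsilon_i)\xi_i'.$$

The families $\{T_j\}$ and $\{e_j(h_j)\}$ are uniformly integrable, and bad blocks have probability tending to zero. So, as $k\to\infty$,

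$$k^{-1}E\sum_iD_i(I)\le-a^2/2-\mu+C\eta+o(1).$$

Fix $\eta$ and then $k$ so that the right side is at most $-a^2/4-\mu$. Constants may now depend on $k$.

The $D_i(I)$ are independent of the marks, and the construction is invariant in law under shifts by $k$. Take $n$ to be a multiple of $k$, and $t=n^{-1/2}$. Then (14) gives

$$E\sum_{i=1}^ne_i'(h_i')\le n[(1-t)\mu-ta^2/4]\le-a^2\sqrt n/4. \tag{15}$$

*Step 3: pinning.* The curve $h'\wedge\tau$ is pinned. Where it differs from $h'$, both values are at least $\tau_i$, and $h_i>\tau_i$. By (7),

$$Z_n'\le\sum_{i=1}^ne_i'(h_i')+C\sum_{i=1}^nS_i'(\tau_i)\,1\{h_i>\tau_i\}.$$

On each residue class modulo $k$, the new errors are i.i.d. with mean $O(t)$ and bounded variance. Hence $EM_i'(\tau_i)^2\le C(1/\tau_i+t^2)\le C/\tau_i$. Given the marks, $\varepsilon_i'$ is independent of $M_i'$ and has bounded second moment, so also $E[\varepsilon_i'M_i'(\tau_i)]^2\le C/\tau_i$. By the Cauchy–Schwarz inequality, the last sum has expectation at most

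$$C\sum_{i=1}^n\big[\tau_i^{-1}+\tau_i^{-1/2}P(h_0>\tau_i)^{1/2}\big]=o(\sqrt n).$$

Together with (15), this gives

$$EZ_n'\le-a^2\sqrt n/4+o(\sqrt n). \tag{16}$$

*Step 4: change of measure.* Let $Z_n^\pm$ be the positive and negative parts of $Z_n$. Lemma 1, and (11) for the tent, give $EZ_n^-\le EZ_n^+\le C\log n$. Also $Z_n^-\le C\sum_i|\varepsilon_i|M_i(2)$, which has $L^2$ norm $O(n)$. By Hölder's inequality,

$$\|Z_n^-\|_{L^{6/5}}\le\|Z_n^-\|_{L^1}^{2/3}\,\|Z_n^-\|_{L^2}^{1/3}\le Cn^{1/3}\log n.$$

The variable $Z_n$ depends on the errors in $O(n)$ blocks. On these blocks, the law of $\varepsilon'$ has density $\Lambda=\prod_I(1+t\zeta_I)$ with respect to the law of $\varepsilon$, where

$$\zeta_I=P(\varepsilon_1\in A)^{-k}\,1\{\varepsilon_j\in A\text{ for all }j\in I\}-1.$$

The $\zeta_I$ are independent, bounded and centered. Hence $E\Lambda^6\le(1+Ct^2)^{Cn}=O(1)$, and

$$EZ_n'\ge-E[\Lambda Z_n^-]\ge-Cn^{1/3}\log n.$$

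This contradicts (16). ∎

**PROOF OF LEMMA 4.** Because $\theta$ is arbitrary, the bias might be small at $h$ and yet change rapidly near $h$. Cross-validation could then use the bias to fit the noise. We first exclude this by a deterministic estimate, which is a strong converse inequality in the sense of Ditzian and Ivanov (1993).

Let $J(i,r)=\{j:1\le j\le n,\ |j-i|\le r\}$. On an interval $J$ of sites, call a function *admissible* if it is constant, or if it is affine and $J$ contains neither 1 nor $n$. Let $\Omega(J)$ be the $\ell^2(J)$ distance from $\theta$ to the admissible functions. It increases with $J$.

For $b\le r$, the weights $w_{ij}(b)$ reproduce at $i$ every function admissible on $J(i,r)$. So (6) gives, for $b,b'\le r$ with $1/5\le b'/b\le5$,

$$|B_i(b)-B_i(b')|\le C|b-b'|\,b^{-3/2}\,\Omega(J(i,r)). \tag{17}$$

**LEMMA 4A.** *There are $\kappa_0>0$ and $C$, depending only on $K$, such that for all $(\theta_i)\in\mathbb R^n$ and $h\in H_n(\kappa_0)$,*

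$$\sum_iq_i\le C\|B_h\|^2,\qquad\text{where } q_i=h_i^{-1}\,\Omega(J(i,8h_i))^2.$$

**PROOF.** Fix $i$, a constant bandwidth $b\in[2,n]$, and $R\ge8$. Put $J=J(i,(R+2)b)$ and $\beta^2=\sum_{j\in J}B_j(b)^2$. We first show that, for some $\alpha>0$ depending only on $K$,

$$\Omega(J(i,8b))^2\le CR^2e^{\alpha R}\beta^2+CR^3e^{-\alpha R}\,\Omega(J)^2. \tag{18}$$

Write $c_{jk}=K((k-j)/b)$. On any interval $I$ of at most $17b$ sites, every $f$ satisfies

$$\sum_{j,k\in I}(f_k-f_j)^2\le C\sum_{j,k\in I}c_{jk}(f_k-f_j)^2. \tag{19}$$

To see this, cut $I$ into boundedly many nearly equal pieces of at most $\max(1,b/4)$ sites. Within a piece and between neighboring pieces, $c_{jk}\ge\min_{|u|\le1/2}K(u)>0$. For other pairs, use the triangle inequality and average over the intervening pieces.

Define the flux $F_m(f)=\sum_{j\le m<k}c_{jk}(f_k-f_j)$, so that $F_0=F_n=0$. Let $\ell$ be the best admissible approximation to $\theta$ on $J$. If $J$ contains 1 or $n$, put $f=\theta-\ell$. Otherwise put $f_j=\theta_j-\ell_j-\gamma(j-i)$, with $\gamma$ chosen so that $F_i(f)=0$. In this case $|F_i(\theta-\ell)|\le Cb^{3/2}\Omega(J)$, while the identity function has flux at least $cb^3$. So $|\gamma|\le Cb^{-3/2}\Omega(J)$. In both cases, with $\|\cdot\|_J$ the $\ell^2(J)$ norm,

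$$\|f\|_J^2\le CR^3\,\Omega(J)^2. \tag{20}$$

We have $F_m(f)-F_{m-1}(f)=G_m(b)B_m(b)$, for all $m$ in the first case and for $|m-i|\le(R+1)b$ in the second. Summing from a point of zero flux gives $|F_m(f)|\le Cb\sqrt{Rb}\,\beta$ on $J(i,(R+1)b)$.

For $0<\alpha\le1$, put $\psi_m=e^{-\alpha|m-i|/b}$ and $\chi_m=(\psi_m-e^{-\alpha R})_+$. Then $|\chi_m-\chi_{m-1}|\le C\alpha\psi_m/b$. Consider

$$T=\sum_{m=1}^{n-1}\chi_mF_m(f)(f_{m+1}-f_m).$$

Summation by parts gives

$$|T|=\Big|\sum_mf_m\big[(\chi_m-\chi_{m-1})F_m(f)+\chi_{m-1}G_m(b)B_m(b)\big]\Big|\le CRb\,\beta\,\|f\|_J. \tag{21}$$

On the other hand, inserting the definition of the flux gives

$$T=\sum_{j<k;\ j,k\in J}c_{jk}(f_k-f_j)\Big[\chi_k(f_k-f_j)+\sum_{j<m\le k}(\chi_{m-1}-\chi_m)(f_m-f_j)\Big].$$

Let $D=\sum\psi_k(f_k-f_j)^2$, summed over $j,k\in J$ with $0<k-j\le b$. The second term in the bracket contributes at most $C\alpha D$ in absolute value. For the first term, apply (19) on boundedly overlapping intervals of length about $4b$, on each of which $\psi$ varies by a bounded factor. This shows that it contributes at least $cD-Cbe^{-\alpha R}\|f\|_J^2$. These constants do not depend on $\alpha$. Fix $\alpha$ small enough to obtain

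$$D\le C|T|+Cbe^{-\alpha R}\|f\|_J^2.$$

By (19), $b\,\Omega(J(i,8b))^2\le CD$. Now (20), (21) and Young's inequality give (18).

Next we show that

$$\Omega(J)^2\le CR^4b^{-1}\sum_{j\in J}\Omega(J(j,4b))^2. \tag{22}$$

Cut $J$ into $O(R)$ consecutive pieces $P_u$, each of between $\lfloor b\rfloor$ and $2\lfloor b\rfloor$ sites. If there is only one piece, (22) is immediate. Otherwise let $\ell_u$ be the best admissible approximation on $P_u\cup P_{u+1}$, with error $\Omega_u$. By monotonicity of $\Omega$,

$$\Omega_u^2\le Cb^{-1}\sum_{j\in P_u}\Omega(J(j,4b))^2.$$

The norm of an affine function on $J$ is at most $CR^{3/2}$ times its norm on a piece. Hence $\|\ell_{u+1}-\ell_u\|_J\le CR^{3/2}(\Omega_u+\Omega_{u+1})$. The first or the last $\ell_u$ is admissible on $J$. Telescoping from it gives $\Omega(J)\le CR^{3/2}\sum_u\Omega_u$, and (22) follows by the Cauchy–Schwarz inequality.

Finally take $b=h_i$, and suppose $\kappa_0(R+2)\le1/2$. Then $b/2\le h_j\le3b/2$ on $J$. By (22) and (17),

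$$\Omega(J)^2\le CR^4\sum_{j\in J}q_j,\qquad \beta^2\le2\sum_{j\in J}B_j(h_j)^2+C\kappa_0^2R^2\sum_{j\in J}q_j.$$

Insert these in (18), divide by $h_i$, and sum over $i$. For each $j$, the sum of $1/h_i$ over those $i$ with $j\in J(i,(R+2)h_i)$ is at most $CR$. Thus

$$\sum_iq_i\le C_R\|B_h\|^2+\big(C_R\kappa_0^2+CR^8e^{-\alpha R}\big)\sum_iq_i,$$

where $C_R$ depends on $R$ and $K$. Choose $R$ and then $\kappa_0$ to make the last coefficient at most $1/2$. ∎

We return to Lemma 4, scaling so that $\sigma=1$. Besides Bernstein's inequality, we use three standard facts.

*Chaining* (Vershynin, 2018, Theorem 8.1.6, in the form needed here). Let a metric $d$ have diameter at most 2 and $u$-entropy at most $Cm/u$, where $m\ge1$. Let deterministic vectors $y_h$ satisfy $\|y_h\|\le\rho$ and $\|y_h-y_g\|\le\rho\,d(h,g)$. Then under (A3),

$$P\Big(\sup_h|\langle\varepsilon,y_h\rangle|>C\rho\sqrt{m+u}\Big)\le Ce^{-u},\qquad u\ge0. \tag{23}$$

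*Decoupling* (Foucart and Rauhut, 2013, Theorem 8.11). For an independent copy $\varepsilon'$ of $\varepsilon$, vectors $x_{jk}$ in a finite-dimensional space, and convex $\Phi$,

$$E\Phi\Big(\sum_{j\ne k}\varepsilon_j\varepsilon_kx_{jk}\Big)\le E\Phi\Big(4\sum_{j,k}\varepsilon_j\varepsilon_k'x_{jk}\Big).$$

It extends to the suprema below by monotone convergence.

*Generalized Hölder inequality* (Finner, 1992). Let $f_i\ge0$ be functions of independent variables, and let $0<p_i\le1$. Suppose that, for each variable, the $p_i$ of the functions involving it sum to at most 1. Then $E\prod f_i^{p_i}\le\prod(Ef_i)^{p_i}$.

*Step 1: skeletons.* Given $h\in H_n(\kappa)$, cut the sites into pieces from left to right. If piece $r$ starts at $i$, let $b_r$ be the power of two with $b_r\le h_i<2b_r$. Give the piece $\lfloor b_r/(2\kappa)\rfloor$ sites, truncating the last piece at $n$. The *skeleton* $\bar h$ equals $b_r$ on piece $r$. Let $m$ be the number of pieces and $V=V(\bar h)$. Then

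$$\bar h_i/2\le h_i\le5\bar h_i/2,\qquad b_{r+1}/b_r\in\{1/2,1,2\},\qquad m\le1+4\kappa V.$$

There are at most $C3^m/\kappa$ skeletons with $m$ pieces. For $m\ge2$, the ratios and the total length determine $b_1$ up to a bounded factor. For $m=1$, we have $2\kappa n\le b_1\le n$.

Fix a skeleton, and give its class of curves the metric $d(h,g)=\max_i|h_i-g_i|/\bar h_i$. On each piece, rescaled to unit length, $h/b_r$ is a bounded 1-Lipschitz function. So the $u$-entropy of the class is at most $Cm/u$.

If $|j-i|\le3\bar h_i$, then $\bar h_i$ and $\bar h_j$ are comparable. Hence

$$\sum_{i:\,|j-i|\le3\bar h_i}1/\bar h_i\le C_0\qquad\text{for every }j. \tag{24}$$

Let $W_h=(w_{ij}(h_i))$. Bounding row and column sums by (6) and (24) gives, in operator norm,

$$\|W_h\|\le C,\qquad\|W_h-W_g\|\le Cd(h,g). \tag{25}$$

*Step 2: linear terms.* Let $\rho$ be the infimum of $\|B_h\|$ over the class. Any two members of the class are within a factor 5 of each other. We may therefore use any member as the reference curve in (17) and Lemma 4A. This gives $\|B_h-B_g\|\le C\rho\,d(h,g)$, and hence $\|B_h\|\le C\rho$. By (25), the same bounds hold for $W_h^{\mathsf T}B_h$. By (23), with probability at least $1-Ce^{-u}$, throughout the class,

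$$|\langle\varepsilon,B_h\rangle|+|\langle X_h,B_h\rangle|\le C\sqrt\kappa\,\|B_h\|^2+C(m+u)/\sqrt\kappa. \tag{26}$$

*Step 3: quadratic terms.* For an independent copy $\varepsilon'$, put

$$Q_i=\bar h_i^{-1}\max_I\Big(\sum_{j\in I}\varepsilon_j'\Big)^2,\qquad Q=\sum_iQ_i/\bar h_i,$$

where $I$ ranges over the subintervals of $J(i,3\bar h_i)$. Doob's inequality gives $Ee^{cQ_i}\le2$. Apply the generalized Hölder inequality with $p_i=1/(C_0\bar h_i)$, and then Jensen's inequality. This gives

$$Ee^{tQ}\le e^{CtV},\qquad0\le t\le c. \tag{27}$$

Summation by parts and the variation bounds following (6) give

$$\|W_h\varepsilon'\|\le C\sqrt Q,\qquad\|(W_h-W_g)\varepsilon'\|\le C\sqrt Q\,d(h,g).$$

By (25), the vectors $W_h^{\mathsf T}W_h\varepsilon'$ satisfy the same bounds.

Put $\Delta_h=\sum_j(W_h^{\mathsf T}W_h)_{jj}\varepsilon_j^2$. Let $S$ be the supremum over the class of either $|\langle\varepsilon,X_h\rangle|$ or $|\|X_h\|^2-\Delta_h|$. Both quadratic forms have zero diagonal. Decouple, integrate (23) conditionally on $\varepsilon'$, and use (27). For small $\kappa_0$ this yields

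$$Ee^{\sqrt\kappa S}\le C\,Ee^{m+C\kappa Q}\le Ce^{m+C\kappa V}.$$

Let $\Delta=\sum_j\varepsilon_j^2/\bar h_j$, so that $V\le E\Delta\le CV$. Apply Markov's inequality to $e^{\sqrt\kappa S}$ and Bernstein's inequality to $\Delta$. With probability at least $1-Ce^{-u}$, throughout the class,

$$|\langle\varepsilon,X_h\rangle|+\big|\|X_h\|^2-\Delta_h\big|+|\Delta-E\Delta|\le C\sqrt\kappa\,V+C(m+u)/\sqrt\kappa. \tag{28}$$

We also have $\Delta_h\ge c\Delta$. Indeed, there are at least $ch_j$ sites $i$ with $1\le|i-j|\le\max(1,h_j/4)$. Each has $|i-j|\le h_i/2$, and so $w_{ij}(h_i)\ge c/h_j$.

*Step 4: conclusion.* Take $u=x+2m+\log(C'/\kappa)$ with $C'$ large, and sum over skeletons. With probability at least $1-e^{-x}$, both (26) and (28) hold for all $h\in H_n(\kappa)$. Since $m\le1+4\kappa V$, their right sides are at most

$$C\sqrt\kappa\,(\|B_h\|^2+V)+Cnz.$$

Expand $n\widetilde{\mathrm{ERR}}(h)=\|B_h+X_h\|^2$ and use $\Delta_h\ge c\Delta$. For small $\kappa_0$ we obtain

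$$\|B_h\|^2+V+\Delta\le Cn\big[\widetilde{\mathrm{ERR}}(h)+z\big]. \tag{29}$$

The left side of (8) equals $2n^{-1}|\langle\varepsilon,B_h+X_h\rangle|$. So (8) follows from (26), (28) and (29).

Finally, $\hat\theta_i-\tilde\theta_i=\pi_i[\varepsilon_i-(\tilde\theta_i-\theta_i)]$ and $\pi_i\le C/h_i$. Therefore

$$\|\hat\theta-\tilde\theta\|^2\le C(\min_ih_i)^{-1}\big[\Delta+n\widetilde{\mathrm{ERR}}(h)\big].$$

Together with (29) and the Cauchy–Schwarz inequality, this proves (9). ∎
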